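\documentclass[11pt,reqno]{amsart}
\usepackage{cite}
\usepackage{amssymb,amsthm}

\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\dt}{\Delta t}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\title[The Symplectic Pontryagin Method with Additive Noise]
{Sharp Convergence Orders for the Symplectic Pontryagin Method with Isotropic or Degenerate Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Symplectic Pontryagin method approximates the value of a
deterministic control problem with order one, with a constant that
involves only Lipschitz bounds on the concave Hamiltonian and the
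terminal cost. We study the method under the same bounds when the state
is perturbed by Brownian noise with a constant diffusion matrix. For
isotropic noise the order is still one, uniformly as the noise vanishes.
For every matrix the order is at least $3/4$, and for every nonzero
singular matrix $3/4$ is the exact worst-case order. The upper bounds
also hold for the Euler-Maruyama discretization of control systems with
bounded Lipschitz drift and Lipschitz costs, without convexity. The
constants grow at most polynomially with the dimension. For degenerate
noise no order above $1/2$ holds with a constant independent of the
dimension.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
The Symplectic Pontryagin method of Sandberg and Szepessy \cite{SS}
computes the value of an optimal control problem from its Hamiltonian
$H:\R^d\times\R^d\to\R$ and its terminal cost $g:\R^d\to\R$. The
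Hamiltonian is concave in its second argument and, as a rule, not
differentiable. It is replaced by a smooth function $H^\delta$ within
distance $\delta$, and the Hamiltonian system for $H^\delta$ is
discretized by the Symplectic Euler scheme with step $\dt$. Sandberg
\cite{Sandberg} proved that the discrete system has a solution whose
value is correct up to $O(\delta+\dt)$. His constant involves only the
time horizon and Lipschitz bounds on $H$ and $g$, so that nothing is lost
as $\delta\to0$. Adaptive versions of the method are developed in
\cite{KLSST,Ksous}.

We ask what remains of this estimate when the state is perturbed by noise.
Let $W$ be a standard Brownian motion in $\R^d$ with filtration
$(\mathcal F_t)$, and let $\sigma$ be a constant $d\times d$ matrix, which
may be singular. If the term $\sigma\,dW$ is added to the dynamics, the
value function is the viscosity solution of
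\begin{equation}\label{eq:HJ}
\begin{split}
u_t+\tfrac12\tr(\sigma\sigma^{\mathsf T}u_{xx})+H(x,u_x)&=0
\quad\text{in }\R^d\times(0,T),\\
u(x,T)&=g(x).
\end{split}
\end{equation}
To approximate $u(x_s,0)$, let $\dt=T/N$, $t_n=n\dt$ and
$\Delta W_n=W_{t_{n+1}}-W_{t_n}$. The Symplectic Pontryagin scheme now
asks for adapted sequences $X_n$ and $\lambda_n$ such that, for
$0\le n<N$,
\begin{equation}\label{eq:SP}
\begin{split}
X_{n+1}&=X_n+\dt\,H^\delta_\lambda(X_n,\bar\lambda_{n+1})+\sigma\Delta W_n,
\qquad X_0=x_s,\\
\lambda_n&=\bar\lambda_{n+1}+\dt\,H^\delta_x(X_n,\bar\lambda_{n+1}),
\qquad \lambda_N=g'(X_N),\\
\bar\lambda_{n+1}&=\E[\lambda_{n+1}\mid\mathcal F_{t_n}].
\end{split}
\end{equation}
For $\sigma=0$ this is the scheme of \cite{SS,Sandberg}.

The system \eqref{eq:SP} is the optimality system of an Euler-Maruyama
discretization of the control problem. Schemes of this kind go back at
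least to \cite{Menaldi,CF}. For Lipschitz data, the general estimates for
time discretization give the orders $1/6$ \cite{Krylov99} and $1/4$
\cite{JPR}; see also \cite{HLZ,PR}. These results allow much more general
diffusion coefficients than ours. For backward stochastic differential
equations, where the nonlinearity depends on $u_x$ only through
$\sigma^{\mathsf T}u_x$, the order $1/2$ is classical \cite{Zhang,BT}, and
order one holds for smooth coefficients \cite{GL}. In the absence of
control, nondegenerate additive noise is known to improve the order of the
Euler scheme for rough drifts \cite{BDG}. For control problems with
Lipschitz data and degenerate or vanishing noise, we know of no published
estimate of order higher than $1/2$. The obstacle is that the noise moves
the state a distance $\ell\approx\|\sigma\|\sqrt{\dt}$ in one step, and a
Lipschitz Hamiltonian may change by $\ell$ over this distance. The
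consistency error is then of size $\ell$, and a better result must come
from cancellations which no control is able to destroy.

We obtain these cancellations by comparing the schemes with steps $\dt$
and $\dt/2$. The value function of one is convolved in space and time to
produce an approximate subsolution of the other. In Krylov's method
\cite{Krylov00,BJ} such a convolution is made with a positive kernel, so
that inequalities are preserved. Our kernels are instead chosen to
compensate for the averaging done by the noise, which requires a
deconvolution and destroys positivity. The main point of the proof is that
positivity can be restored, for all controls at once, by two further
convolutions. One smooths on a small scale $\eta$. The other spreads only
the fraction $\dt/\eta$ of the mass over the scale $\ell$. The resulting
error is $\eta+\ell\dt/\eta$, and its minimum is of order $\dt^{3/4}$.

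The results go beyond those of \cite{Sandberg} as follows.
\begin{itemize}
\item The scheme \eqref{eq:SP} has a solution for every $\sigma$. If
  $\sigma$ is a multiple of the identity, the error in its value is
  $O(\delta+\dt)$, uniformly as $\sigma\to0$.
\item For every $\sigma$ the error is
  $O(\delta+\dt+\|\sigma\|^{1/2}\dt^{3/4})$. For singular $\sigma$ the
  last two terms give the exact size of the worst discretization error
  over the class of Hamiltonians.
\item The running cost need not be convex in the velocity. The estimates
  therefore cover the ordinary Euler-Maruyama scheme for Lipschitz control
  systems with additive noise.
\item The constants are polynomial in $d$. In contrast to the
  deterministic case, they cannot be made independent of $d$.
\end{itemize}

Section \ref{sec:main} contains the precise statements and the existence
proof. The error estimate is proved in section \ref{sec:upper} through a
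sequence of lemmas, and the examples showing that it is sharp are given in
section \ref{sec:lower}.

\section{Main Results}\label{sec:main}
As in \cite{Sandberg}, the Hamiltonians are concave in the second argument
and satisfy
\begin{equation}\label{eq:Hbounds}
\begin{split}
|H(x,\lambda)-H(x,\lambda')|&\le C_1|\lambda-\lambda'|,\\
|H(x,\lambda)-H(x',\lambda)|&\le C_2|x-x'|(1+|\lambda|),
\end{split}
\end{equation}
for all $x,x',\lambda,\lambda'\in\R^d$. Throughout the paper we assume that
\begin{equation}\label{eq:gbounds}
|g(x)-g(x')|\le C_3|x-x'|,\qquad \|\sigma\|\le C_4,
\end{equation}
where $\|\sigma\|$ is the operator norm. We write
$\kappa=\|\sigma\|\,\|\sigma^{-1}\|$ for the condition number, and put
$\kappa=\infty$ if $\sigma$ is singular.

\begin{definition}\label{def:admissible}
A lower semicontinuous function $L:\R^d\times\R^d\to\R\cup\{+\infty\}$ is
an \emph{admissible running cost} if the following two conditions hold.
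\begin{enumerate}
\item[(i)] For every $x$, the set where $L(x,\cdot)$ is finite is nonempty
  and contained in the ball $\{|\alpha|\le C_1\}$.
\item[(ii)] For all $x,x',\alpha$ there is an $\alpha'$ with
\[
|\alpha'-\alpha|\le C_2|x'-x|,\qquad
L(x',\alpha')\le L(x,\alpha)+C_2|x'-x|.
\]
\end{enumerate}
\end{definition}
The Hamiltonian of an admissible running cost,
\begin{equation}\label{eq:HfromL}
H(x,\lambda)=\min_{\alpha}\{\lambda\cdot\alpha+L(x,\alpha)\},
\end{equation}
is concave in $\lambda$ and satisfies \eqref{eq:Hbounds}. Conversely, every
such Hamiltonian is given by \eqref{eq:HfromL} with
\begin{equation}\label{eq:LfromH}
L(x,\alpha)=\sup_{\lambda}\{H(x,\lambda)-\alpha\cdot\lambda\},
\end{equation}
and this $L$ is admissible and convex in $\alpha$. Here (i) is immediate,
and (ii) is \cite[Lemma 3.3]{Sandberg}. It also follows from the minimax
theorem, since for $\rho=C_2|x'-x|$,
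\[
\min_{|\alpha'-\alpha|\le\rho}L(x',\alpha')
=\sup_\lambda\{H(x',\lambda)-\alpha\cdot\lambda-\rho|\lambda|\}
\le L(x,\alpha)+\rho .
\]

Admissible running costs also come from control systems
\begin{equation}\label{eq:system}
dX=f(X,b)\,dt+\sigma\,dW,\qquad
\text{with cost }\ \E\Big[\int_0^Tf_0(X,b)\,dt+g\big(X(T)\big)\Big].
\end{equation}
Let the control $b$ range over a compact metric space, let $f$ and $f_0$
be continuous and $C_2$-Lipschitz in $x$, and let $|f|\le C_1$. Then
$L(x,\alpha)=\min\{f_0(x,b):f(x,b)=\alpha\}$ is admissible. It need not be
convex in $\alpha$.

For an admissible $L$ and a Lipschitz function $v$ we set
\[
P_sv(x)=\E\,v(x+\sigma W_s),\qquad
\T_sv(x)=\min_\alpha\{sL(x,\alpha)+P_sv(x+s\alpha)\}.
\]
The minimum is attained, and a minimizer can be chosen as a Borel function
of $x$, see \cite[Proposition 7.33]{BeS}. The \emph{discrete value
function} is
\begin{equation}\label{eq:ubar}
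\bar u(\cdot,t_n)=\T_{\dt}^{\,N-n}g.
\end{equation}
By dynamic programming, $\bar u(x_s,0)$ is the minimum of
\begin{equation}\label{eq:cost}
\E\Big[\dt\sum_{n=0}^{N-1}L(X_n,\alpha_n)+g(X_N)\Big]
\end{equation}
over adapted controls, where $X_0=x_s$ and
$X_{n+1}=X_n+\dt\,\alpha_n+\sigma\Delta W_n$. For the system
\eqref{eq:system} this is the optimal value of the Euler-Maruyama scheme.

\begin{lemma}\label{lem:onestep}
Let $L$ be admissible, let $v$ be $R$-Lipschitz, and let $s>0$.
\begin{enumerate}
\item[(a)] For all $x,x',\alpha$,
\[
\T_sv(x')\le sL(x,\alpha)+P_sv(x'+s\alpha)+sC_2(1+R)|x'-x|.
\]
\item[(b)] $\T_sv$ is $R'$-Lipschitz, where $1+R'=(1+R)(1+C_2s)$.
\item[(c)] $|\T_sv(x)-P_sv(x)-sH(x,0)|\le sC_1R$, and every minimizer
  $\alpha$ for $\T_sv(x)$ satisfies $|L(x,\alpha)-H(x,0)|\le2C_1R$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $P_sv$ is $R$-Lipschitz. For (a), use at $x'$ the control
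$\alpha'$ from Definition \ref{def:admissible}. For (b), apply (a) with a
minimizer $\alpha$ at $x$. Part (c) holds because
$\min_\alpha L(x,\alpha)=H(x,0)$, and because
$|P_sv(x+s\alpha)-P_sv(x)|\le sC_1R$ whenever $L(x,\alpha)$ is finite.
\end{proof}

From the theory of viscosity solutions we need only the following standard
facts. A subsolution is a function for which the left hand side of the
differential equation in \eqref{eq:HJ} is nonnegative in the viscosity
sense.
\begin{thm}\label{thm:viscosity}
Let $L$ be admissible and $H$ be given by \eqref{eq:HfromL}. If a
subsolution and a supersolution of \eqref{eq:HJ} have polynomial growth,
and the former lies below the latter at time $T$, then it does so on
$\R^d\times[0,T]$. There is exactly one continuous viscosity solution $u$
of polynomial growth, and $\bar u\to u$ locally uniformly as $N\to\infty$.
\end{thm}
The comparison principle is obtained by doubling of variables \cite{CIL},
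after penalization by a small multiple of $e^{K(T-t)}(1+|x|^2)^k$. The
convergence is that of Barles and Souganidis \cite{BS}: the scheme is
monotone and consistent, and by Lemma \ref{lem:onestep} the functions
$\bar u$ are uniformly Lipschitz in $x$ and locally uniformly
$\frac12$-H\"older in $t$. In particular, $u(\cdot,t)$ is Lipschitz with
the constant
\[
R_0=(1+C_3)e^{C_2T}-1.
\]
For the system \eqref{eq:system}, $u$ is the value function, see \cite{FS}.

We next connect $\bar u$ with the scheme \eqref{eq:SP}. The argument is
that of \cite[Theorem 2.5]{Sandberg}, with an expectation inserted. Recall
that $\mu$ belongs to the superdifferential $D^+v(x)$ if
$v(x')\le v(x)+\mu\cdot(x'-x)+o(|x'-x|)$.

\begin{thm}\label{thm:existence}
Let $H$ be twice continuously differentiable, concave in its second
argument, and satisfy \eqref{eq:Hbounds}. Let $L$ be given by
\eqref{eq:LfromH}, and let $g$ be continuously differentiable. Then
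\eqref{eq:SP}, with $H$ in place of $H^\delta$, has an adapted solution for
which the controls $\alpha_n=H_\lambda(X_n,\bar\lambda_{n+1})$ minimize
\eqref{eq:cost}.
\end{thm}
\begin{proof}
Let $a_n(x)$ be a Borel minimizer for $\T_{\dt}\bar u(\cdot,t_{n+1})(x)$.
Put $\Lambda_N=g'$ and
\begin{align*}
\bar\Lambda_{n+1}(x)&=\E\,\Lambda_{n+1}\big(x+\dt\,a_n(x)+\sigma\Delta W_n\big),\\
\Lambda_n(x)&=\bar\Lambda_{n+1}(x)+\dt\,H_x\big(x,\bar\Lambda_{n+1}(x)\big).
\end{align*}
We prove by backward induction that $\Lambda_n(x)\in D^+\bar u(\cdot,t_n)(x)$
for all $x$, which implies $|\Lambda_n|\le R_0$. This is clear for $n=N$.
Assume it for $n+1$, fix $x$, and write $\alpha=a_n(x)$,
$\mu=\bar\Lambda_{n+1}(x)$ and $v=P_{\dt}\bar u(\cdot,t_{n+1})$.

\emph{Step 1.} The difference quotients of $\bar u(\cdot,t_{n+1})$ are
bounded, so Fatou's lemma gives $\mu\in D^+v(x+\dt\,\alpha)$. Let
$L(x,\beta)$ be finite, and compare $\alpha$ with
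$\alpha+\theta(\beta-\alpha)$. By the convexity of $L(x,\cdot)$,
\[
0\le\theta\dt\,\big(L(x,\beta)-L(x,\alpha)+\mu\cdot(\beta-\alpha)\big)+o(\theta)
\quad\text{as }\theta\downarrow0.
\]
Hence $H(x,\mu)=\mu\cdot\alpha+L(x,\alpha)$. The supremum in
\eqref{eq:LfromH} is thus attained at $\mu$, and so $\alpha=H_\lambda(x,\mu)$.

\emph{Step 2.} At a point $x'$ near $x$ we use the control
$\alpha'=H_\lambda(x',\mu)$. It satisfies $|\alpha'-\alpha|=O(|x'-x|)$ and
$L(x',\alpha')=H(x',\mu)-\mu\cdot\alpha'$. Since
$\mu\in D^+v(x+\dt\,\alpha)$, we get
\[
\bar u(x',t_n)\le\bar u(x,t_n)+\mu\cdot(x'-x)
+\dt\,\big(H(x',\mu)-H(x,\mu)\big)+o(|x'-x|),
\]
which completes the induction.

\emph{Step 3.} Let $X_n$ be generated by the optimal controls $a_n(X_n)$,
and put $\lambda_n=\Lambda_n(X_n)$. Then
$\bar\lambda_{n+1}=\bar\Lambda_{n+1}(X_n)$, and \eqref{eq:SP} holds by Step 1.
\end{proof}

Our main result is the following estimate. It is proved in section
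\ref{sec:upper}.
\begin{thm}\label{thm:main}
There are an absolute constant $k_0$, and a constant $C_0$ depending only on
$C_2$, $C_3$, $C_4$ and $T$, with the following property. Let $L$ be an
admissible running cost, and let $g$ and the constant matrix $\sigma$
satisfy \eqref{eq:gbounds}. Then, for all $N\ge1$ and $x_s\in\R^d$,
\begin{multline}\label{eq:main}
|u(x_s,0)-\bar u(x_s,0)|\\
\le C_0(d+C_1)^{k_0}
\Big(\dt+\min\big\{\|\sigma\|^{1/2}\dt^{3/4},\ \kappa\dt\big\}\Big).
\end{multline}
In particular, the error is at most $2C_0(d+C_1)^{k_0}\dt$ whenever
$\sigma$ is a multiple of the identity.
\end{thm}

For a nondifferentiable Hamiltonian this gives the following.
\begin{thm}\label{thm:delta}
Let $H$ and $H^\delta$ be concave in the second argument and satisfy
\eqref{eq:Hbounds}. Let $H^\delta$ be twice continuously differentiable,
with $|H-H^\delta|\le\delta$ on $\R^d\times\{|\lambda|\le R_0\}$, and let
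$g$ be continuously differentiable. Then \eqref{eq:SP} has a solution whose
cost \eqref{eq:cost}, computed from $H^\delta$, differs from $u(x_s,0)$ by
at most $T\delta$ plus the right hand side of \eqref{eq:main}.
\end{thm}
\begin{proof}
Since $u(\cdot,t)$ is $R_0$-Lipschitz, the functions $u\mp\delta(T-t)$ are
a subsolution and a supersolution of the equation with Hamiltonian
$H^\delta$. The solution of that equation is therefore within $T\delta$ of
$u$. Now apply Theorems \ref{thm:existence} and \ref{thm:main} to $H^\delta$.
\end{proof}
A suitable $H^\delta$ is always obtained by mollifying $H$, at the price of
doubling $C_2$.

Degenerate noise often comes together with an unbounded drift, as in the
Langevin equation. This costs at most a power of a logarithm.
\begin{cor}\label{cor:unbounded}
Consider the system \eqref{eq:system} under the assumptions made there,
except that $f$ may be unbounded. Then the optimal values of the system and
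of its Euler-Maruyama scheme differ by at most
\[
c\,\big(\log(N+1)\big)^{k_0}
\Big(\dt+\min\big\{\|\sigma\|^{1/2}\dt^{3/4},\ \kappa\dt\big\}\Big),
\]
where $c$ depends on the data and on $x_s$, but not on $N$.
\end{cor}
\begin{proof}
Replace $f(x,b)$ by $f(\Pi x,b)$, where $\Pi$ is the projection on the ball
$\{|x|\le\rho\}$. The constant $C_2$ is unchanged, and $C_1\le c(1+\rho)$.
By Gronwall's inequality the continuous and the discrete states of both
systems are bounded by $Y=c(1+\sup_{t\le T}|W_t|)$, for every control. The
states of the two systems agree on the event $Y\le\rho$. The replacement
therefore changes each optimal value by at most $c\,\E[Y;Y>\rho]$, and this
is $O(1/N)$ for $\rho=\log(N+1)$. Theorem \ref{thm:main} applies to the new
system.
\end{proof}

The last two theorems, proved in section \ref{sec:lower}, concern the
optimality of \eqref{eq:main}. In both of them $T=1$, the Hamiltonian is
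concave in $\lambda$, and $L$ is given by \eqref{eq:LfromH}.
\begin{thm}\label{thm:sharp}
There is an absolute constant $c_*>0$ such that the following holds for all
$d$, $N$ and $\|\sigma\|\le1$. There is a Hamiltonian satisfying
\eqref{eq:Hbounds} with $C_1=C_2=2$ for which, with $g=0$,
\[
|u(0,0)-\bar u(0,0)|\ge
\begin{cases}
\dt/2&\text{if $\sigma$ is invertible},\\
c_*\big(\dt+\|\sigma\|^{1/2}\dt^{3/4}\big)&\text{if $\sigma$ is singular}.
\end{cases}
\]
\end{thm}
Other values of $T$, and larger matrices, are reduced to this case by
rescaling $t$ and $x$. Thus \eqref{eq:main} gives the worst-case error, up
to a constant factor, both for isotropic and for degenerate noise. The
Hamiltonian which attains the order $3/4$ depends on $N$. We do not claim
that the dependence on $\kappa$ in \eqref{eq:main} is optimal.

\begin{thm}\label{thm:dimension}
There are absolute constants $C_1,C_2,C_3$ and $c_*>0$ such that the
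following holds for every $N\ge2$. In some dimension
$d\le c_*^{-1}N\log N$, with $\sigma$ an orthogonal projection of rank two,
there are $H$ and $g$ satisfying \eqref{eq:Hbounds} and \eqref{eq:gbounds}
for which
\[
\bar u(0,0)-u(0,0)\ge c_*\sqrt{\dt/\log N}.
\]
\end{thm}
Hence no order above $1/2$ holds with a constant independent of $d$, even
when $\tr(\sigma\sigma^{\mathsf T})$ is fixed.

The assumption that $\sigma$ is constant cannot be dropped either. Let $W$
be scalar, let $dw=dW$ and $dy=2w\,dW$ start at the origin without control
or running cost, and let $g$ be the distance to the parabola $y=w^2-T$. The
exact value is zero. The Euler-Maruyama endpoint misses the parabola by
$T-\sum_n\Delta W_n^2$ in the $y$ direction, so the error is of order
$\sqrt{\dt}$.

\section{Upper bound of $|u(x_s,0)-\bar u(x_s,0)|$}\label{sec:upper}
In this section the assumptions of Theorem \ref{thm:main} are in force. We
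compare the time steps $h$ and $2h$, where
\[
h=\dt/2,\qquad J=2N=T/h,\qquad \ell=\|\sigma\|\sqrt h.
\]
The letter $C$, and the constants in $O(\cdot)$, stand for quantities of
the form $C'(d+C_1)^k$, where $k$ is absolute and $C'$ depends only on
$C_2,C_3,C_4$ and $T$. They may change from line to line.

\begin{definition}\label{def:kernel}
A \emph{kernel} is a signed Borel measure $\mu$ on $\Z\times\R^d$ for which
\[
\|\mu\|_\eta=\int(1+|j|)^3(1+|y|/\eta)\,d|\mu|(j,y)
\]
is finite for one, and hence every, $\eta>0$. It acts on Borel functions $V$
with $\sup|V(n,x)|/(1+|x|)<\infty$ by
\[
\mu V(n,x)=\int V(n+j,x+y)\,d\mu(j,y).
\]
Its \emph{time marginal} is the sequence $j\mapsto\mu(\{j\}\times\R^d)$.
\end{definition}
Composition of these operators is convolution of measures, and we write it
as a product. The kernels form a commutative Banach algebra under each of
the norms $\|\cdot\|_\eta$. The time marginal of a product is the
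convolution of the time marginals. Inequalities between kernels are
inequalities between measures.

Let $I$, $S$ and $\tau_\alpha$ be the unit masses at $(0,0)$, $(1,0)$ and
$(0,h\alpha)$. We regard $P_s$ as a kernel carried by $\{0\}\times\R^d$, and
put
\[
Q=SP_h,\qquad Q_\alpha=Q\tau_\alpha .
\]
Then $Q_\alpha^qV(n,x)=\E\,V(n+q,x+qh\alpha+\sigma W_{qh})$, so that
$Q_\alpha$ and $Q_\alpha^2$ describe one step of the two schemes. The
operators $Q_\alpha-I$ and $Q_\alpha^2-I$ differ by the factor $I+Q_\alpha$,
and this is the factor we have to compensate for.

Let $\Gamma_s$ be the density of $W_s$. By induction,
$s^k\partial_s^k\Gamma_s/\Gamma_s$ is a polynomial of degree at most $k$ in
$d$ and $|\xi|^2/s$, with absolute coefficients. Therefore
\begin{equation}\label{eq:gauss}
|\partial_s^k\Gamma_s(\xi)|+\sqrt s\,|\nabla\partial_s^k\Gamma_s(\xi)|
\le c_ks^{-k}\big(d+|\xi|^2/s\big)^{k+1}\Gamma_s(\xi),
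\end{equation}
where $c_k$ depends only on $k$. The first lemma inverts $I+Q$ on functions
which vary slowly in time.

\begin{lemma}\label{lem:Theta}
There are a kernel $\Theta$, and an even probability kernel $\phi$ carried by
$\Z\times\{0\}$ with $\sum_j(-1)^j\phi(j)=0$, such that
\begin{equation}\label{eq:Theta}
(I+Q)\Theta\phi=Q\phi,
\end{equation}
and such that $\|\phi\|_\eta\le C$ and $\|\Theta\|_\eta\le C(1+\ell/\eta)$
for all $\eta>0$.

Suppose in addition that $\sigma$ is invertible and that
$\varepsilon=C_1\sqrt h\,\|\sigma^{-1}\|$ is at most $d^{-1/2}$. Then there
is a kernel $\Theta^*\ge0$ such that
\[
|\Theta(\tau_\alpha-I)|\le\Theta^*\quad\text{for all }|\alpha|\le C_1,
\qquad\|\Theta^*\|_\eta\le C\varepsilon(1+\ell/\eta).
\]
\end{lemma}
\begin{proof}
\emph{Step 1.} For a sequence $\phi$ write
$\hat\phi(\omega)=\sum_j\phi(j)e^{ij\omega}$, $|\omega|\le\pi$. Take a
nonzero smooth even real function supported in $[-\frac12,\frac12]$, and let
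$\phi$ be the sequence of the squares of its Fourier coefficients,
normalized to have sum one. Then $\phi$ is even and rapidly decreasing, and
$\hat\phi$ is supported in $[-1,1]$. In particular $\hat\phi(\pi)=0$. Let
$\psi$ be the real, rapidly decreasing sequence with
$\hat\psi(\omega)=\chi(\omega)(1+e^{i\omega})^{-5}$, where $\chi$ is smooth,
even and real, equals one on $[-1,1]$, and is supported in $[-2,2]$. Both
sequences are absolute, and as kernels carried by $\Z\times\{0\}$ they satisfy
\begin{equation}\label{eq:psi}
\psi(I+S)^5\phi=\phi .
\end{equation}

\emph{Step 2.} For $j\ge1$ put
\[
\rho_j=\sum_{i=0}^{\min\{5,j-1\}}(-1)^i\binom5i\Gamma_{j-i},
\]
and let $D_j$ be the image of $\rho_j(\xi)\,d\xi$ under
$\xi\mapsto(0,\sqrt h\,\sigma\xi)$. For $j\ge6$ the function $\rho_j$ is a
fifth difference, and hence an average of $\partial_s^5\Gamma_s$ over
$s\in[j-5,j]$. By \eqref{eq:gauss},
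\[
\int(1+|\xi|)|\rho_j(\xi)|\,d\xi\le Cj^{-9/2}\quad\text{for all }j\ge1.
\]
Since $1+|\sqrt h\,\sigma\xi|/\eta\le(1+\ell/\eta)(1+|\xi|)$, the kernel
$D=\sum_{j\ge1}(-1)^{j-1}S^jD_j$ satisfies $\|D\|_\eta\le C(1+\ell/\eta)$.

The kernel $P_{jh}$ is the image of $\Gamma_j(\xi)\,d\xi$ under the same map.
So, as a formal power series in $S$, we have
$D=(I+S)^5\sum_{j\ge1}(-1)^{j-1}Q^j$. Comparing the coefficients of each
power of $S$ gives $(I+Q)D=(I+S)^5Q$. By \eqref{eq:psi}, the kernel
$\Theta=\psi D$ has the required properties.

\emph{Step 3.} Under the additional assumption,
$h\alpha=\sqrt h\,\sigma\zeta$ with $|\zeta|\le\varepsilon$. The kernel
$D_j(\tau_\alpha-I)$ is then the image of
$(\rho_j(\xi-\zeta)-\rho_j(\xi))\,d\xi$. Let $D_j^*$ be the image of
$\rho_j^*(\xi)\,d\xi$, where
\[
\rho_j^*(\xi)=\varepsilon\sup_{|\zeta|\le\varepsilon}|\nabla\rho_j(\xi-\zeta)|.
\]
For $s\ge1$ and $|\zeta|\le d^{-1/2}$ we have
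\[
\Gamma_s(\xi-\zeta)\le e^{|\xi|/\sqrt{sd}}\,\Gamma_s(\xi),\qquad
d+|\xi-\zeta|^2/s\le3(d+|\xi|^2/s).
\]
Moreover,
$\E\,e^{2|W_1|/\sqrt d}\le e^4\,\E\,e^{|W_1|^2/(4d)}\le\sqrt2\,e^4$. Thus
\eqref{eq:gauss} and the Cauchy-Schwarz inequality give
$\int(1+|\xi|)\rho_j^*\,d\xi\le C\varepsilon j^{-5}$, and we may take
$\Theta^*=|\psi|\sum_{j\ge1}S^jD_j^*$.
\end{proof}

In the directions where there is no noise, the smoothing has to be supplied
separately.
\begin{lemma}\label{lem:G}
There is an absolute constant $c_0$ with the following property. For every
$\eta>0$ there is a probability kernel $G$, carried by $\{0\}\times\R^d$,
such that $\|G\|_\eta\le C$ and
\[
|(\tau_\alpha-I)^kG|\le(e^b-1)^kG,\qquad b=c_0\sqrt d\,C_1h/\eta,
\]
for all $k\ge0$ and $|\alpha|\le C_1$.
\end{lemma}
\begin{proof}
Let $\varphi\ge0$ be a nonzero Schwartz function on $\R$ whose Fourier
transform has compact support. Then
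$|\varphi^{(k)}(z)|\le c^{k+1}(1+|z|)^{-5}$ for some $c$ and all $k$. Let
$\varrho(y)=(1+|y|)^{-3}$, and let $G_1$ be $\varphi*\varrho$, normalized to
have integral one. Since
\[
(1+|z|)^{-3}\varrho(y)\le\varrho(y-z)\le(1+|z|)^3\varrho(y),
\]
the function $G_1$ is comparable to $\varrho$, and $|G_1^{(k)}|\le c_0^kG_1$
for some $c_0$ and all $k$.

Let $G$ have the density $\prod_{i=1}^d\eta^{-1}G_1(y_i/\eta)$. As $G_1$ has
a finite first moment, $\|G\|_\eta\le C$. The multinomial theorem gives
$|(h\alpha\cdot\nabla)^kG|\le b^kG$ for all $k$. The density of
$(\tau_\alpha-I)^kG$ may therefore be computed from the Taylor series of
$(e^z-1)^k$, with $z=-h\alpha\cdot\nabla$. This series has nonnegative
coefficients, and the estimate follows.
\end{proof}

The next lemma is the central one. The kernel $M$ in it does not depend on
$\alpha$. The geometric series used to construct $M$ is the device known in
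harmonic analysis as the iteration of Rubio de Francia \cite{RdF}.

\begin{lemma}\label{lem:M}
There are a number $\eta$ with
\begin{equation}\label{eq:eta}
h\le\eta\le C\big(h+\min\{\sqrt{h\ell},\ \kappa h\}\big)
\end{equation}
and a probability kernel $M$ with $\|M\|_\eta\le C$, such that the following
holds.
\begin{enumerate}
\item[(a)] The time marginal $m$ of $M$ is even, and gives mass $\frac12$ to
  the even integers.
\item[(b)] $(I+Q)(I-\Theta)M=M$.
\item[(c)] For every $|\alpha|\le C_1$ there are kernels $\pi_\alpha^+$ and
  $\pi_\alpha^-$ with time marginal $m$, such that
  $0\le\pi_\alpha^\pm\le2M$ and
\[
\pi_\alpha^+=(I+Q_\alpha)(I-\Theta)M,\qquad
(I+Q_\alpha)\pi_\alpha^-=(I+Q)M.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $B_\alpha=\Theta(\tau_\alpha-I)$ and
$\eta=A\big(h+\min\{\sqrt{h\ell},\kappa h\}\big)$. The number
$A\ge1+(1+c_0)\sqrt d\,C_1$ is chosen in Step 2.

\emph{Step 1.} We find a probability kernel $G$ carried by $\{0\}\times\R^d$,
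and a kernel $B^0\ge0$, such that
\begin{equation}\label{eq:B0}
\|G\|_\eta\le C,\qquad\|B^0\|_\eta\le C/A,\qquad
|B_\alpha^kG|\le(B^0)^kG
\end{equation}
for all $k\ge0$ and $|\alpha|\le C_1$, with $C$ independent of $A$.

Suppose first that $\sqrt{h\ell}\le\kappa h$ or that $\ell\le\eta$. Then both
$h/\eta$ and $h\ell/\eta^2$ are at most $1/A$. Take $G$ from Lemma
\ref{lem:G}, where now $b\le1$, and put $B^0=2b|\Theta|$. Since $e^b-1\le2b$,
the last inequality in \eqref{eq:B0} holds, and
\[
\|B^0\|_\eta\le C\,\frac h\eta\Big(1+\frac\ell\eta\Big)\le\frac CA .
\]

In the remaining case $\sigma$ is invertible and $A\kappa h\le\eta<\ell$. The
number $\varepsilon$ in Lemma \ref{lem:Theta} equals $C_1\kappa h/\ell$, so
\[
\varepsilon\le\varepsilon\ell/\eta\le C_1/A\le d^{-1/2}.
\]
Hence \eqref{eq:B0} holds with $G=I$ and $B^0=\Theta^*$.

\emph{Step 2.} Let $B$ be the sum of $B^0$ and its image under
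$(j,y)\mapsto(-j,y)$. We fix $A$, of the size $C$, so that
$\|B\|_\eta\le\frac14$. This gives \eqref{eq:eta}. The kernel
$\nu=\sum_{k\ge0}(2B)^k$ satisfies $\|\nu\|_\eta\le2$, has total mass
$\nu_0\ge1$, and
\[
B\nu=\tfrac12(\nu-I)\le\tfrac12\nu .
\]
Define $M=\phi G\nu/\nu_0$. This is a probability kernel with
$\|M\|_\eta\le C$. Its time marginal is the convolution of $\phi$ with an
even sequence, and $\hat\phi(\pi)=0$, which proves (a). Part (b) follows
from \eqref{eq:Theta}. By \eqref{eq:B0},
\begin{equation}\label{eq:dominated}
|B_\alpha^kM|\le B^kM\le2^{-k}M\quad\text{for all }k\ge0.
\end{equation}

\emph{Step 3.} Put
\[
\pi_\alpha^+=(I+B_\alpha)M,\qquad\pi_\alpha^-=\sum_{k\ge0}(-B_\alpha)^kM.
\]
By \eqref{eq:dominated} the series converges, and both kernels lie between
$0$ and $2M$. They have the time marginal $m$, because that of
$\tau_\alpha-I$ is zero.

Equation \eqref{eq:Theta} gives $Q(I-\Theta)M=\Theta M$. Together with (b)
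and $Q_\alpha=Q+Q(\tau_\alpha-I)$, this shows that
$(I+Q_\alpha)(I-\Theta)M=M+B_\alpha M=\pi_\alpha^+$. Equation
\eqref{eq:Theta} also gives
\[
(I+Q_\alpha)\phi=(I+Q)(I+B_\alpha)\phi .
\]
Every term of $\pi_\alpha^-$ contains the factor $\phi$, and
$(I+B_\alpha)\pi_\alpha^-=M$. Hence $(I+Q_\alpha)\pi_\alpha^-=(I+Q)M$.
\end{proof}

We now fix the objects to be compared. A translation in $x$, and the
addition of constants to $L$ and $g$, do not affect the difference between
the two discrete values. We may therefore assume that
\[
x_s=0,\qquad g(0)=0,\qquad H(0,0)=0.
\]
Let $(p,q)$ be either $(1,2)$ or $(2,1)$.

From the scheme with step $ph$ we take the value function, continued back to
time $-T$. Put
\[
V(n,\cdot)=\T_{ph}^{\,(J-n)/p}g\quad\text{for }n\in p\Z,\ |n|\le J,
\]
and $V(n,\cdot)=0$ for all other $n\in\Z$. Let $Z=V$ if $p=1$, and
$Z=(I+Q)V$ if $p=2$. In the latter case $Z$ equals $V$ at even $n$, and
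$P_hV(n+1,\cdot)$ at odd $n$. By Lemma \ref{lem:onestep} the functions
$V(n,\cdot)$ and $Z(n,\cdot)$ are $C$-Lipschitz, and
$e_n=Z(n,\cdot)-P_hZ(n+1,\cdot)$ satisfies
\begin{equation}\label{eq:en}
|e_n(x)|\le Ch(1+|x|)\quad\text{for }-J\le n<J.
\end{equation}
For $-J\le n\le k\le J$ we have
\begin{equation}\label{eq:duhamel}
Z(n,\cdot)=P_{(k-n)h}Z(k,\cdot)+\sum_{i=n}^{k-1}P_{(i-n)h}e_i.
\end{equation}
Since $Z(J,\cdot)=g$, it follows that $|V|+|Z|\le C(1+|x|)$ on $\Z\times\R^d$.

From the scheme with step $qh$ we take an optimal process. We index it by
$n=0,q,2q,\dots$, so that $X_0=0$ and
\[
X_{n+q}=X_n+qh\alpha_n+\sigma(W_{(n+q)h}-W_{nh}).
\]
For $n<J$ let $\alpha_n$ be given by the optimal Borel feedback. For $n\ge J$
let it be a Borel minimizer of $L(X_n,\cdot)$. Then
\begin{equation}\label{eq:optimal}
\T_{qh}^{\,J/q}g(0)=\E\Big[\sum_{n<J}qh\,L(X_n,\alpha_n)+g(X_J)\Big].
\end{equation}
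By $|\alpha_n|\le C_1$ and Lemma \ref{lem:onestep}(c),
\begin{equation}\label{eq:moments}
\E|X_n|+\E|L(X_n,\alpha_n)|\le C(1+nh).
\end{equation}
For $n\in q\Z$ we write $a_n=\E\,g(X_n)$ if $n\ge0$, and $a_n=0$ if $n<0$.

The kernel $M$ averages over neighboring times, also around the initial and
the terminal time. The next lemma shows that a symmetric average of this
kind is harmless, although $g$ is only Lipschitz.

\begin{lemma}\label{lem:second}
We have $|a_{J+j}-2a_J+a_{J-j}|\le Cjh$ for all positive $j\in q\Z$, and
$|Z(j,0)-2Z(0,0)+Z(-j,0)|\le Cjh$ for all positive $j\in\Z$.
\end{lemma}
\begin{proof}
Put $s=jh$. For $s>T/2$ the claims follow from \eqref{eq:moments} and the
bound on $Z$. Let $s\le T/2$ and $0\le t\le T$. For $t>0$,
\[
\Gamma_{t+2s}-2\Gamma_{t+s}+\Gamma_t
=\int_0^s\!\!\int_0^s\partial_t^2\Gamma_{t+s_1+s_2}\,ds_1\,ds_2 .
\]
By \eqref{eq:gauss} when $t\ge s$, and trivially when $t<s$, every Borel
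function with $|v(x)|\le1+|x|$ therefore satisfies
\begin{equation}\label{eq:twodiff}
|(P_s-I)^2P_tv(0)|\le C\min\{1,s^2/t^2\}.
\end{equation}
Note that $\int_0^\infty\min\{1,s^2/t^2\}\,dt=2s$.

\emph{Step 1.} Let $g_s=(P_s-I)^2g$. Applying \eqref{eq:twodiff} to
translated difference quotients of $g$, we see that $P_tg_s$ has Lipschitz
constant at most $C\min\{1,s^2/t^2\}$. Since the controls are bounded and
$g$ is Lipschitz,
\[
a_{J+j}-2a_J+a_{J-j}=\E\,g_s(X_{J-j})+O(s).
\]
Writing $t(n)=(J-j-n)h$ and telescoping, we get
\[
\E\,g_s(X_{J-j})=P_{T-s}g_s(0)
+\sum_{n<J-j}\E\big[P_{t(n)}g_s(X_n+qh\alpha_n)-P_{t(n)}g_s(X_n)\big].
\]
The first term is $O(s^2/T^2)=O(s)$. The absolute value of the sum is at most
$Ch\sum_n\min\{1,s^2/t(n)^2\}\le Cs$.

\emph{Step 2.} By \eqref{eq:en} and \eqref{eq:duhamel} with $k=j$,
\[
Z(j,0)-2Z(0,0)+Z(-j,0)=(P_s-I)^2Z(j,\cdot)(0)+O(s).
\]
Expand $Z(j,\cdot)$ by \eqref{eq:duhamel} with $k=J$, and use
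\eqref{eq:twodiff} on each term. The term with $g$ is $O(s)$ as before. The
others add up to at most $Ch\big(1+\sum_{i\ge1}\min\{1,j^2/i^2\}\big)\le Cs$.
\end{proof}

We are now in a position to compare the two schemes.
\begin{lemma}\label{lem:compare}
With $\eta$ from Lemma \ref{lem:M},
\[
\big|\T_h^{\,J}g(x_s)-\T_{2h}^{\,J/2}g(x_s)\big|\le C\eta .
\]
\end{lemma}
\begin{proof}
It suffices to show that $V(0,0)\le\T_{qh}^{\,J/q}g(0)+C\eta$ for both
choices of $(p,q)$. Define
\begin{align*}
U&=2(I-\Theta)MV,&\pi_\alpha&=\pi_\alpha^+,&&\text{if }(p,q)=(1,2),\\
U&=(I+Q)MV,&\pi_\alpha&=\pi_\alpha^-,&&\text{if }(p,q)=(2,1).
\end{align*}
Since $Q_\alpha^2-I=(I+Q_\alpha)(Q_\alpha-I)$, Lemma \ref{lem:M}(c) gives in
both cases
\begin{equation}\label{eq:intertwine}
(Q_\alpha^q-I)U=q\,\pi_\alpha(Q_\alpha^p-I)V\quad\text{for all }|\alpha|\le C_1.
\end{equation}
Let $m_1(j)=\int_{\{j\}\times\R^d}|y|\,dM$. The bound on $\|M\|_\eta$ says that
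\begin{equation}\label{eq:mbounds}
\sum_j(1+|j|)^3m(j)\le C,\qquad\sum_jm_1(j)\le C\eta .
\end{equation}
As $\eta\le C$ and $\ell\le C$, we also have $\|M\|_1+\|\Theta\|_1\le C$.

\emph{Step 1. The function $U$ is an approximate subsolution.} Fix $x$ and
$\alpha$ with $L(x,\alpha)$ finite. Put $F=(Q_\alpha^p-I)V$ and
$\mathcal I=p\Z\cap[-J,J)$. For all $y\in\R^d$,
\begin{align*}
F(i,x+y)&\ge-ph\,L(x,\alpha)-Ch|y|\quad\text{for }i\in\mathcal I,\\
F(J,x+y)&=-g(x+y)\ge-g(x)-C|y|,\\
F(-J-p,x+y)&\ge-C(1+|x|+|y|),
\end{align*}
and $F$ vanishes at all other times. The first line is Lemma
\ref{lem:onestep}(a). We integrate these inequalities against $\pi_\alpha$,
which is nonnegative, has time marginal $m$, and is at most $2M$. By
\eqref{eq:intertwine},
\begin{equation}\label{eq:subsol}
(Q_\alpha^q-I)U(n,x)\ge-qh\,\theta_nL(x,\alpha)-q\,m(J-n)g(x)-Cr_n(x),
\end{equation}
where $\theta_n=p\sum_{i\in\mathcal I}m(i-n)$ and
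\begin{multline*}
r_n(x)=h\sum_{i\in\mathcal I}m_1(i-n)+m_1(J-n)\\
+m_1(-J-p-n)+(1+|x|)\,m(-J-p-n).
\end{multline*}

\emph{Step 2. Summation along the optimal process.} In this step all sums
over $n$ run through $0,q,2q,\dots$. Insert $(x,\alpha)=(X_n,\alpha_n)$ in
\eqref{eq:subsol}, take expectations, and sum. The left hand side telescopes.
For $n\ge J$ we have $|U(n,x)|\le C(1+|x|)(1+n-J)^{-3}$, so
$\E\,U(n,X_n)\to0$ by \eqref{eq:moments}. Therefore
\begin{equation}\label{eq:threesums}
U(0,0)\le\sum_nqh\,\theta_n\E L(X_n,\alpha_n)+\sum_nq\,m(J-n)a_n
+C\sum_n\E\,r_n(X_n).
\end{equation}

By Lemma \ref{lem:M}(a), $p\sum_{i\in p\Z}m(i-n)=1$. Hence, for $n\ge0$,
\[
|\theta_n-1_{\{n<J\}}|\le2\sum_{|j|\ge|J-n|}m(j)\le C(1+|J-n|)^{-3}.
\]
We use \eqref{eq:moments} and $1+nh\le C(1+|J-n|)$, and conclude that the
first sum in \eqref{eq:threesums} equals
$\sum_{n<J}qh\,\E L(X_n,\alpha_n)+O(h)$.

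The numbers $q\,m(j)$, $j\in q\Z$, form an even probability distribution with
first moment at most $C$. By Lemma \ref{lem:second}, the second sum equals
$a_J+O(h)$.

In the third sum, the terms with $m_1$ contribute at most $C\eta$, by
\eqref{eq:mbounds} and since $\mathcal I$ has at most $2T/h$ elements. The
remaining terms contribute at most
\[
C\sum_{|j|>J}(1+|j|h)\,m(j)\le Ch\sum_j|j|\,m(j)\le Ch .
\]
In view of \eqref{eq:optimal} and $h\le\eta$, we have proved that
\begin{equation}\label{eq:Uupper}
U(0,0)\le\T_{qh}^{\,J/q}g(0)+C\eta .
\end{equation}

\emph{Step 3. The initial time.} If $p=2$, then $U=MZ$. If $p=1$, then Lemma
\ref{lem:M}(b) gives
\[
U=MZ+(I-\Theta)M(I-Q)Z.
\]
Here $|(I-Q)Z(n,x)|\le Ch(1+|n|)(1+|x|)$ for all $n$. This is \eqref{eq:en}
when $-J\le n<J$, and for other $n$ it holds because $|n|h\ge T$. Thus
$U(0,0)=MZ(0,0)+O(h)$ in both cases. The Lipschitz continuity of $Z$, the
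bounds \eqref{eq:mbounds}, and Lemma \ref{lem:second} now give
\[
MZ(0,0)=\sum_jm(j)Z(j,0)+O(\eta)=Z(0,0)+O(\eta).
\]
Since $Z(0,0)=V(0,0)$, the lemma follows from \eqref{eq:Uupper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $E(s)=s+\min\{\|\sigma\|^{1/2}s^{3/4},\kappa s\}$, and let $\bar u_N$ be
the value $\bar u(x_s,0)$ computed with $N$ steps. By Lemma
\ref{lem:compare} and \eqref{eq:eta}, $|\bar u_N-\bar u_{2N}|\le CE(T/N)$ for
every $N$. We have $E(s/2)\le2^{-3/4}E(s)$, and $\bar u_{2^kN}\to u(x_s,0)$ by
Theorem \ref{thm:viscosity}. Hence
\[
|u(x_s,0)-\bar u_N|\le C\sum_{k\ge0}2^{-3k/4}E(\dt)\le CE(\dt).\qedhere
\]
\end{proof}

\section{Lower bound of $|u(x_s,0)-\bar u(x_s,0)|$}\label{sec:lower}
We describe the examples by their running costs. These are admissible and
convex in $\alpha$, so they are recovered by \eqref{eq:LfromH} from the
Hamiltonians \eqref{eq:HfromL}.

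The example for the order $3/4$ works as follows. The cheapest velocity in a
direction without noise oscillates rapidly as a function of a noisy
coordinate. In continuous time the oscillations nearly cancel. The scheme
samples them almost independently, and so creates an artificial diffusion of
strength $\dt$. It is cheap, but not free, to counteract this diffusion. In
both parts of the proof the oscillation is removed by a corrector, as in the
perturbed test function method of \cite{PSV}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1.} Let $e$ be a unit vector. Put $L(x,e)=e\cdot x$, and
$L(x,\alpha)=\infty$ for $\alpha\ne e$. For every $\sigma$ we have
$u(0,0)=\frac12$ and $\bar u(0,0)=\dt\sum_{n<N}t_n=\frac12-\frac12\dt$. This
proves the theorem for invertible $\sigma$. For singular $\sigma$, put
\[
\gamma=\frac1{100},\qquad c=\gamma\|\sigma\|\sqrt{\dt},\qquad
r=\sqrt{c\,\dt}=\frac1{10}\|\sigma\|^{1/2}\dt^{3/4}.
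\]
If $r<100\dt$, the example just given suffices. We therefore assume that
$r\ge100\dt$, and construct an example with error at least $r/20$.

Let $e_1$ and $e_2$ be orthonormal eigenvectors of
$\sigma\sigma^{\mathsf T}$ with eigenvalues $\|\sigma\|^2$ and $0$. Write
$w=e_1\cdot x$ and $y=e_2\cdot x$. Define
\[
L(x,ae_2)=c\,|a-\cos(w/c)|+r\big(1-\cos(y/r)\big)\quad\text{for }|a|\le2,
\]
and $L=\infty$ for all other velocities. This running cost is admissible
with $C_1=C_2=2$.

\emph{Step 2. The discrete value.} Let $k=e^{-1/(2\gamma^2)}$, and put
\[
z=y+\frac{\dt}{1-k}\cos(w/c),\qquad\Psi(x)=-cr\cos(z/r).
\]
Since $|\Psi_y|\le c$, the minimum in $\T_{\dt}\Psi(x)$ is attained at
$a=\cos(w/c)$. With this control, one step changes $z$ into $z+\dt\,\xi$,
where
\[
\xi=\frac{\cos(w/c+\zeta/\gamma)-k\cos(w/c)}{1-k}
\]
and $\zeta$ is a standard normal variable. We have $\E\xi=0$, $|\xi|\le2$, and
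\[
\E\xi^2=\frac{\frac12+\frac12k^4\cos(2w/c)-k^2\cos^2(w/c)}{(1-k)^2}
\in\Big[\frac13,1\Big].
\]
Taylor's formula and $r^2=c\,\dt$ give
\[
-cr\,\E\cos\frac{z+\dt\,\xi}r\ge\Psi(x)
+\frac{r\dt}2\,\E\xi^2\cos(z/r)-\frac{\dt^2}3 .
\]
The running cost is at least $r(1-\cos(z/r))-2\dt$, because $|z-y|\le2\dt$.
Hence
\begin{align*}
\T_{\dt}\Psi&\ge\Psi+r\dt\Big(1-\big(1-\tfrac12\E\xi^2\big)\cos(z/r)\Big)-3\dt^2\\
&\ge\Psi+\dt\,(r/6-3\dt).
\end{align*}
The operator $\T_{\dt}$ is monotone and commutes with the addition of
constants. Since $g=0\ge\Psi-cr$ and $c\le\gamma$, we conclude that
\begin{equation}\label{eq:discretelow}
\bar u(0,0)\ge r/6-3\dt-2cr\ge r/10.
\end{equation}

\emph{Step 3. The continuous value.} The controls $a=\cos(w/c)$ and
$a=\cos(w/c)\pm1$ show that, with $\lambda_2=e_2\cdot\lambda$,
\begin{equation}\label{eq:Hupper}
H(x,\lambda)\le|y|+\lambda_2\cos(w/c)-(|\lambda_2|-c)_+ .
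\end{equation}
This time we put
\[
z=y+2\gamma^2\dt\cos(w/c),\qquad
\Phi(x,t)=\frac{cz^2}{2\gamma r}+4\gamma r(1-t).
\]
Then $\Phi_y=cz/(\gamma r)$. From $c^2=\gamma^2\|\sigma\|^2\dt$ and
$r^2=c\,\dt$ we get
\[
\tfrac12\tr(\sigma\sigma^{\mathsf T}\Phi_{xx})=\tfrac12\|\sigma\|^2\Phi_{ww}
=-\Phi_y\cos(w/c)+2\gamma r\sin^2(w/c).
\]
Since $c=r^2/\dt\ge\gamma r$, we have $(|\Phi_y|-c)_+\ge|z|-\gamma r$. Also,
$|y|\le|z|+\gamma r$. With \eqref{eq:Hupper} this gives
\[
\Phi_t+\tfrac12\tr(\sigma\sigma^{\mathsf T}\Phi_{xx})+H(x,\Phi_x)
\le-4\gamma r+2\gamma r+2\gamma r=0.
\]
Thus $\Phi$ is a supersolution, and $\Phi(\cdot,1)\ge0=g$. By Theorem
\ref{thm:viscosity},
\[
u(0,0)\le\Phi(0,0)=2\gamma^3r\dt+4\gamma r\le r/20.
\]
Together with \eqref{eq:discretelow}, this proves the theorem.
\end{proof}

In high dimension, each sampling error can be stored in a coordinate of its
own, where it cannot cancel against the others.

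\begin{proof}[Proof of Theorem \ref{thm:dimension}]
\emph{Step 1.} Let $c_1=e^{-2}/(24\pi)$. Fix a smooth function $\varphi$ with
compact support in $(0,1)^2$ such that
\[
|\Delta\varphi|\le1,\qquad\int|\Delta\varphi|\ge\frac14,\qquad
|\varphi|+|\nabla\varphi|\le\frac{c_1}{16}.
\]
One may take $\chi(w)\cos(Kw_1)/(2K^2)$, where $0\le\chi\le1$ is a cutoff
function with integral close to one, and $K$ is large.

Let $k$ be the least positive integer with $k^2\ge N(1+\log N)/c_1$. Divide
$[0,1]^2$ into $k^2$ equal squares with lower left corners $w^i$, and define
$F:\R^2\to\R^{k^2}$ and $b=\Delta F$ by
\[
F_i(w)=k^{-2}\varphi\big(k(w-w^i)\big).
\]
The components of $F$ have disjoint supports. So $|b|=|b|_1\le1$, where
$|\cdot|_1$ is the $\ell^1$ norm, and $b/k$ is Lipschitz in this norm with an
absolute constant.

Let $d=2+k^2$, write $x=(w,y)\in\R^2\times\R^{k^2}$, and let $\sigma$ be the
projection on the $w$ plane. Put
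\[
g(x)=\frac{|y|_1}k,\qquad
L\big(x,(0,a)\big)=\frac{|a-b(w)|_1}k\quad\text{for }|a|\le1,
\]
and $L=\infty$ for all other velocities. Then $L$ is admissible with absolute
constants, and $g$ is $1$-Lipschitz because $|y|_1\le k|y|$.

The process $w_t$ is a planar Brownian motion. By the triangle inequality
the control $a=b(w)$ is optimal for every step size, so
\[
\bar u(0,0)=\frac1k\,\E\Big|\dt\sum_{n<N}b(w_{t_n})\Big|_1,\qquad
u(0,0)=\frac1k\,\E\Big|\int_0^1b(w_t)\,dt\Big|_1 .
\]
The second formula follows from the first by Theorem \ref{thm:viscosity},
when the step size tends to zero with $k$ fixed.

\emph{Step 2.} By It\^o's formula,
$\frac12\int_0^1b(w_t)\,dt=F(w_1)-\int_0^1\nabla F(w_t)\,dw_t$. The It\^o
isometry then gives
\[
u(0,0)\le\E\Big|\int_0^1b(w_t)\,dt\Big|
\le\frac{c_1}8\Big(\frac1{k^2}+\frac1k\Big)\le\frac{c_1}{4k}.
\]

\emph{Step 3.} Let $Y$ be the number of pairs $n<n'<N$ for which $w_{t_n}$
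and $w_{t_{n'}}$ lie in the same open square. A square which contains $j\ge2$
of the points accounts for at least $j/2$ pairs. Hence
\[
\Big|\sum_{n<N}b(w_{t_n})\Big|_1\ge\sum_{n<N}|b(w_{t_n})|_1-2Y.
\]
For $\frac12\le t\le1$ the density of $w_t$ is at least $e^{-2}/(2\pi)$ on the
unit square, and at least one third of the times $t_n$, $n<N$, lie in this
interval. Thus $\dt\sum_{n<N}\E|b(w_{t_n})|_1\ge c_1$. The density of
$w_{t_{n'}}-w_{t_n}$ is at most $N/(2\pi(n'-n))$, so
\[
2\dt\,\E Y\le\frac{N(1+\log N)}{\pi k^2}\le\frac{c_1}2 .
\]
It follows that $\bar u(0,0)\ge c_1/(2k)$, and therefore that
$\bar u(0,0)-u(0,0)\ge c_1/(4k)$. Since $k^2$ is at most an absolute constant
times $N\log N$, the theorem is proved.
\end{proof}

\end{document}
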